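# Unequal in-degrees can return the optimal dynamic range to criticality at any observation time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that is read out for a finite time must discriminate inputs through its own fluctuations. In probabilistic integrate-and-fire networks, this was found to destroy the dynamic range at criticality and to favor subcritical coupling. Those networks give every neuron exactly the same total synaptic weight, and we ask what happens without this normalization. We study stationary directed Erdős–Rényi networks with $N\to\infty$ neurons, equal weights, mean degree $\kappa\ln N$, largest eigenvalue $\lambda\le1$ and a fixed small readout noise. For $1<\kappa<\kappa_c$, where $\kappa_c$ is explicit and diverges as the noise vanishes, we prove that the dynamic range at $\lambda=1$ grows like $\log N$. It is optimal up to $o(1)$ dB at every observation time, including a single step, and every optimal coupling satisfies $N(1-\lambda)\to0$. For $\kappa>\kappa_c$ the range stays bounded. The mechanism is rare saturation of individual neurons, which makes the critical response a function of the logarithm of the input and confines critical fluctuations below a sharp ceiling.

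## Introduction

Sensory systems report intensities that span many decades. Kinouchi and Copelli proposed that excitable networks achieve this by operating at a critical point [1], and Larremore, Shew and Restrepo identified the largest eigenvalue $\lambda$ of the connectivity as the control parameter [2]. Both works concern the mean response.

Azizpour, Priesemann, Zierenberg and Levina instead considered the distribution of an output averaged over a finite time $T$ [3,4]. They found that discrimination deteriorates as $\lambda\to1$, so that the best network keeps a margin from criticality. Their networks have either a fixed in-degree [3] or weights divided by the in-degree [4]. In both cases every row of the connectivity matrix sums to exactly $\lambda$. Ref. [3] also reports agreement with random connectivity and attributes it to self-averaging.

Does the margin survive if synapses have equal strength, so that row sums fluctuate with the in-degree? These fluctuations vanish as the degree grows, and one might expect them to be irrelevant. We show that at logarithmic degree they can reverse the conclusion for the dynamic range.

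We keep the dynamics and the measures of Ref. [3]. Let $A_{ij}$, $i\ne j$, be independent Bernoulli$(K/N)$ variables, with $A_{ii}=0$, $K=\kappa\ln N$ and fixed $\kappa>1$. The weights are $W=\lambda A/\rho$, where $\rho$ is the largest eigenvalue of $A$ and $0\le\lambda\le1$. Given the state $s(t)\in\{0,1\}^N$, neurons fire independently at time $t+1$ with probabilities

$$\pi_i=1-(1-p_i)\bigl(1-\min\{x_i,1\}\bigr),\qquad x=Ws(t).$$

Here $p_i=p=1-e^{-h}$ on a set of $\mu N$ input neurons, and $p_i=0$ elsewhere. The network is stationary, and silent for $h=0$.

Let $a^{\rm out}_t$ be the active fraction of a set of $\nu N$ output neurons, with $\mu,\nu\in(0,1]$ fixed. Its mean is $m_\lambda(h)$ and its average over $T$ steps is $o^T$, with $o^\infty=m_\lambda(h)$. The observer sees $o^T$ plus independent Gaussian noise of fixed variance $\sigma^2>0$.

Two inputs are *discriminable* if the ideal observer's error $\mathcal E(h,h')$, half the overlap of the two output densities, is at most a fixed $\varepsilon\in(0,\frac12)$. Let $h^{\rm left}$ be the infimum of the inputs discriminable from $0$, and $h^{\rm right}$ the supremum of those discriminable from $\infty$. The processing dynamic range is

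$$\Delta(\lambda,T)=10\log_{10}(h^{\rm right}/h^{\rm left}),$$

set to zero if negative or undefined. Two constant outputs are discriminable exactly when they differ by at least $\delta=2\sigma\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the standard normal distribution function.

A heuristic suggests the answer. At $\lambda=1$, activity is lost on average only where $x_i>1$. At activity level $a$, a neuron has roughly Poisson$(Ka)$ active presynaptic partners, and it saturates when this number exceeds $K$. This has probability about $N^{-\Psi(a)}$, where

$$\Psi(a)=\kappa\,(a-1-\ln a),\qquad 0<a\le1.$$

The loss should balance an input $h\approx N^{-\Psi(a)}$, provided it exceeds the diffusion rate $1/N$. We therefore define

$$a_*=\Psi^{-1}(1),\qquad \kappa_c=\frac1{-\delta-\ln(1-\delta)},\qquad b_\delta=\Psi(1-\delta)=\frac{\kappa}{\kappa_c}.$$

We assume $\delta<a_*$, which holds whenever $\delta\le0.15$.

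All results hold as $N\to\infty$ along any sequence of graphs taken from sets whose probability tends to one. The parameters $\lambda$, $h$ and $T\in\{1,2,\dots,\infty\}$ may depend on $N$.

**Theorem 1 (response).**

(a) If $h=N^{-b+o(1)}$ with $0<b<1$, and $1-\lambda=o(h)$, then $o^T\to\Psi^{-1}(b)$ in probability for every $T$.

(b) If $2\mu Nh\to\theta\in(0,\infty)$, $2N(1-\lambda)\to\beta\in[0,\infty)$ and $T=o(N)$, then $o^T$ converges in law to the distribution with density proportional to
$$y^{\theta-1}(1-y)^{\beta-1}\,\mathbf 1\{0<y<a_*\}.$$

Part (b) is Wright's Beta law [5], the family fitted in Refs. [3,4], cut off at $a_*$. The cutoff keeps it normalizable at the critical point $\beta=0$. Above $a_*$, part (a) gives a response without macroscopic fluctuations. Choosing levels there spaced by slightly more than $\delta$ shows that, for large $N$, the critical network has at least $(1-a_*)/\delta-1$ inputs discriminable from each other and from $0$ and $\infty$, even at $T=1$.

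**Theorem 2 (dynamic range).** The following hold for every $T$.

(a) If $-\ln(1-\lambda)/\ln N\to\gamma\in[0,\infty]$, with $\gamma=\infty$ for $\lambda=1$, then
$$\frac{\Delta(\lambda,T)}{10\log_{10}N}\to\Bigl(\min\{\gamma,1\}-\frac{\kappa}{\kappa_c}\Bigr)_+ .$$
If $\kappa>\kappa_c$, then $\Delta$ is bounded uniformly in $\lambda$ and $T$.

(b) If $\kappa<\kappa_c$, then $\sup_{\lambda\le1}\Delta(\lambda,T)=\Delta(1,T)+o(1)$ and $\Delta(1,T)=\Delta(1,\infty)+O(1)$.

(c) If $\kappa<\kappa_c$, any $\lambda$ that attains this supremum up to $o(1)$ satisfies $N(1-\lambda)\to0$.

On the same graphs, normalization makes these couplings useless for short observations.

**Theorem 3 (normalized weights).** Replace the weights by $\lambda A_{ij}/K_i$, where $K_i$ is the in-degree of neuron $i$. If $\varepsilon<\frac14$, $T$ is finite and $(N+T)(1-\lambda)\to0$, then $\Delta(\lambda,T)=0$ for large $N$.

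## Discussion

Theorem 3 confirms the collapse seen in Refs. [3,4], and Theorem 2 shows that it depends on normalization. The proofs locate the difference. Increasing $\lambda$ never raises $h^{\rm left}$, at any $T$, so range can be lost only at the upper end. With equal row sums, the fully active state is absorbing at $\lambda=1$ and any input drives the network there. With unequal row sums, approaching full activity requires polynomially larger inputs.

The threshold $\kappa_c\approx2/\delta^2$ is large. The parameters of Ref. [3] ($N=10^4$, $K=100$, $\sigma=0.01$, $\varepsilon=0.2$) give $\kappa\approx11$, $\kappa_c\approx7000$ and $a_*\approx0.63$. These values are only indicative, since our results are asymptotic and convergence may be slow.

A second absorbing state is known to change the universality class of a spreading process [6]. Compressive response laws [7], and wider ranges from diverse thresholds, ensembles or hierarchical structure [8–10], have been found for mean responses. In the excitable model of Ref. [2], degree heterogeneity lowers the range. Our results concern the output distribution on an individual graph at arbitrary $T$, and the gain comes from large deviations of a vanishing heterogeneity.

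We do not treat $\lambda>1$ or bounded $K$. We also do not claim that criticality maximizes the number of discriminable inputs or the mutual information. As in Refs. [3,4], $T$ is the duration of the readout and excludes the time needed to reach stationarity.

## Methods

***Typical graphs:*** Constants $c,C>0$ may depend on quantities held fixed, but never on $N,\lambda,h,T$. Vector inequalities are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. Put

$$B=A/\rho,\quad \eta=K^{-1/2},\quad \ell=\Bigl\lceil\frac{8\ln N}{\ln K}\Bigr\rceil=o(K),\quad r_0=1-\lambda+\frac1N,\quad r=r_0+p.$$

Let $N_k$ count the neurons of in-degree $k$, and let $q_k=\mathbb P(\mathrm{Bin}(N-1,K/N)=k)$.

**Lemma 1.** With probability tending to one:

1. $\rho=K(1+o(1))$, and all in- and out-degrees lie in $[cK,CK]$.
2. There are $u,v$ with $Bv=v$, $u^\top B=u^\top$ and $u^\top\mathbf1=u^\top v=1$, such that $B^k=vu^\top+R^k$ for $k\ge1$, with $\|R\|\le C\eta$ and $\|v-\mathbf1\|+\|Nu-\mathbf1\|\le C\eta\sqrt N$.
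3. All $v_i$ and $Nu_i$ lie in $[c,C]$, and $\max_i\sum_jA_{ij}|v_j-1|=o(K)$.
4. $N_k\le K^2Nq_k$ for all $k$, and $N_k\ge Nq_k/2$ whenever $k\le3K$ and $Nq_k\ge K^2$.

The proof is in the Supplementary Information. From now on we fix such a graph. Note that $\|R^\ell\|\le N^{-2}$.

***Monotonicity, concentration and concavity:*** The probabilities $\pi$ increase with $s$, $\lambda$ and $p$. They also satisfy $|\pi(s)-\pi(s')|\le Q|s-s'|$, where $Q=\mathrm{diag}(1-p_i)W$. By Lemma 1,

$$Qv\le v,\qquad Q^{\ell+1}v\le B^\ell\,\mathrm{diag}(1-p_i)\,v\le(1-cp)v.$$

Hence $\sum_{t\ge0}Q^t\mathbf1\le(C\ell/p)\mathbf1$. Driving copies of the network by the same uniform variables shows that the stationary law is unique for $p>0$. It also couples the stationary processes monotonically in $\lambda$ and $h$.

We next show that

$$\operatorname{Var}o^T\le\frac{C\ell}{Np},\qquad 0\le m_1(h)-m_\lambda(h)\le\frac{C\ell(1-\lambda)}p.\tag{1}$$

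Write $a_t^{\rm out}=\alpha^\top s(t)$, so that $\alpha\le Cu$. Flipping $s_i(0)$ changes $\mathbb E[a_t^{\rm out}\mid s(0)]$ by at most $(\alpha^\top Q^t)_i\le C/N$. Decompose $a^{\rm out}$ into martingale increments over past steps and apply the Efron–Stein inequality to each. This gives $\operatorname{Var}a^{\rm out}\le\sum_{t,i}(\alpha^\top Q^t)_i^2\le C\ell/(Np)$, and time averaging cannot increase the variance. For the second bound, the difference $d$ of the mean states at couplings $1$ and $\lambda$ obeys $d\le Qd+(1-\lambda)B\mathbf1$, which we iterate.

The mean $m_\lambda$ is also concave in $p$. We use a theorem of Mossel and Roch [11]. Suppose that, starting from a seed set, each of finitely many nodes becomes permanently active once a function of the active set reaches an independent uniform threshold. If these functions are $[0,1]$-valued, monotone, submodular and zero on the empty set, then the expectation of any nonnegative monotone submodular function of the final set is submodular in the seed set.

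Apply this to the nodes $(i,t)$ of a finite run from silence, with activation functions $\min\{x_i,1\}$ and the external spikes as seeds. The second derivative in $p$ of the mean final output is a sum of expected mixed second differences, each nonpositive. Concavity passes to the stationary limit. In particular,

$$m_\lambda((1+\zeta)h)-m_\lambda(h)\le\zeta\quad(\zeta>0),\qquad m_\lambda(\infty)-m_\lambda(h)\le e^{-h}.\tag{2}$$

***From responses to discrimination:*** Let $D_\lambda=1-2\mathcal E$, the total variation distance between the noisy outputs. For constant outputs at distance $y$ it equals $\Gamma(y)=2\Phi(y/2\sigma)-1$. This function is concave and Lipschitz, and $\Gamma(\delta)=1-2\varepsilon$. For random outputs $o,o'$, the distance is at most $\mathbb E\,\Gamma(|o-o'|)$ under any coupling. The monotone coupling therefore gives

$$D_\lambda(h,h')\le\Gamma(|m_\lambda(h)-m_\lambda(h')|).\tag{3}$$

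So discriminable inputs have means at least $\delta$ apart. By (2), $D_\lambda$ is continuous at positive inputs and $h^{\rm right}\le\ln(1/\delta)$.

The likelihood ratio of $h$ against $0$ at an observed value $y$ is $\mathbb E\exp[(2yo^T-(o^T)^2)/2\sigma^2]$. It increases with $y$, is at most one at $y=0$, and is at least one at $y=\frac12$. Thus

$$D_\lambda(0,h)=\max_{0\le y\le1/2}\mathbb E\Bigl[\Phi\Bigl(\frac{o^T-y}\sigma\Bigr)-\Phi\Bigl(\frac{-y}\sigma\Bigr)\Bigr].$$

The integrand has derivative in $[c,C]$ with respect to $o^T\in[0,1]$. For $\lambda'\ge\lambda$ and $h'\ge h$, the monotone coupling gives

$$c\,[m_{\lambda'}(h')-m_\lambda(h)]\le D_{\lambda'}(0,h')-D_\lambda(0,h)\le C\,[m_{\lambda'}(h')-m_\lambda(h)].\tag{4}$$

In particular, $h^{\rm left}$ is nonincreasing in $\lambda$.

***The slow variable:*** As in Ref. [2], we project on the left eigenvector and set $Y=u^\top s\in[0,1]$. Write $\pi=x+g-z$. Here $z_i=(x_i-1)_+$ is the loss to saturation and $g_i=p_i(1-\min\{x_i,1\})$ is the gain from input. With $\xi(t+1)=s(t+1)-\pi(t)$, $G=u^\top g$ and $L=u^\top z$,

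$$Y(t+1)-Y(t)=J(t)+u^\top\xi(t+1),\qquad J=G-L-(1-\lambda)Y.\tag{5}$$

Stationarity gives

$$\mathbb EL+(1-\lambda)\mathbb EY=\mathbb EG\le p.\tag{6}$$

Since $x=\lambda(vY+Rs)$, every state satisfies $\|x-\lambda Y\mathbf1\|\le C\eta\sqrt N$. For $y<1$, $(x_i-1)_+$ is bounded both by $|x_i-y|$ and by $(x_i-y)^2/(1-y)$. Hence

$$L\le C\min\Bigl\{\eta,\frac1{K(1-Y)}\Bigr\}.\tag{7}$$

Now let $r\to0$. The same norm bound and Lemma 1 give, uniformly in the state,

$$G=\mu p\,(1-Y+o(1)),\qquad V:=\sum_iu_i^2\pi_i(1-\pi_i)=\frac{Y(1-Y)+o(1)}N.$$

They also give

$$\mathbb E|a^{\rm out}_{t+1}-Y(t)|\to0.\tag{8}$$

By (6) and (7), $\mathbb EJ^2=o(r)$. Moreover $\mathbb E|u^\top\xi|^3\le CN^{-3/2}$. For fixed $\varphi\in C^3[0,1]$, a Taylor expansion of $\mathbb E\varphi(Y(t+1))=\mathbb E\varphi(Y(t))$ now yields

$$\mathbb E\Bigl[\bigl(\mu p(1-Y)-(1-\lambda)Y\bigr)\varphi'(Y)+\frac{Y(1-Y)}{2N}\varphi''(Y)\Bigr]=\mathbb E[L\varphi'(Y)]+o(r).\tag{9}$$

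The next lemma, proved in the Supplementary Information, makes the saturation heuristic rigorous.

**Lemma 2.** Fix $a\in(0,1)$.

(i) If $r\to0$, then $\mathbb E[L;Y\le a]\le N^{-\Psi(a)+o(1)}+o(r)$.

(ii) If $p\le N^{-b+o(1)}$ with $\Psi(a)<b\le1$, then $\mathbb P(Y>a)\to0$.

Insert $\varphi(y)=-(a-y)_+^4$ in (9) and use (i). This bounds $\mathbb E(a-Y)_+^3$. By (8) and convexity, whenever $r\to0$,

$$\mathbb E(a-o^T)_+^3\le C\,\frac{r_0+N^{-\Psi(a)+o(1)}}p+o(1).\tag{10}$$

***Proof of Theorem 1:*** In (a), the right side of (10) tends to zero for every $a<\Psi^{-1}(b)$. For $a>\Psi^{-1}(b)$, Lemma 2(ii), (8) and convexity give $\mathbb E(o^T-a)_+\to0$.

For (b), pass to a subsequence on which the law of $Y$ converges weakly to a measure $\chi$, and the measures $2N\,\mathbb E[L;Y\in\cdot\,]$ converge weakly to a measure $\omega$. The latter have bounded mass by (6). By Lemma 2, $\chi$ is supported in $[0,a_*]$ and $\omega$ in $[a_*,1]$. Multiplying (9) by $2N$ gives the following identity of distributions on $\mathbb R$:

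$$\bigl(\theta(1-y)-\beta y\bigr)\chi-\bigl(y(1-y)\chi\bigr)'=\omega.$$

Thus $F=y(1-y)\chi$ is a function of bounded variation, and $\chi$ has no atom in $(0,a_*]$. On $(0,a_*)$ the identity reads $F'=(\theta/y-\beta/(1-y))F$, so $F$ is a multiple of $y^\theta(1-y)^\beta$. At the origin it gives $\theta\chi(\{0\})=F(0+)-F(0-)=0$. This identifies $\chi$.

Finally, (5) and (6) give $\mathbb E|Y(t)-Y(0)|\le2pt+C\sqrt{t/N}$, which vanishes for $t=o(N)$. By (8), $o^T$ has the same limit as $Y$. ∎

***Proof of Theorem 2(a):*** By (6), $m_\lambda(h)\le Cp/(1-\lambda)$, so $h^{\rm left}\ge c(1-\lambda)$. Theorem 1(b) with $T=1$, $\beta=0$ and small $\theta$ gives $m_\lambda(c/N)\le m_1(c/N)<\delta$. Hence, for all $\lambda$,

$$h^{\rm left}\ge cr_0.\tag{11}$$

If $\lambda\to1$, we claim that for every fixed $\zeta\in(0,b_\delta)$,

$$h^{\rm left}\le Cr_0,\qquad h^{\rm right}\le C_\zeta r_0+N^{-b_\delta+\zeta}.\tag{12}$$

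For the first bound, take $a\in(\delta,a_*)$ and $h=Cr_0$. For large $C$, (10) makes $\mathbb E(a-o^T)_+$ as small as we wish. Since $\Gamma(a)>1-2\varepsilon$, a threshold at $a/2$ then discriminates $h$ from $0$.

For the second bound, take $a\in(1-\delta,1)$ with $\Psi(a)>b_\delta-\zeta$. At the stated input, (10) gives $m_\lambda>1-\delta$ if $C_\zeta$ is large. By (3), no larger input is discriminable from $\infty$.

If $\min\{\gamma,1\}>b_\delta$, choose any $b$ between these two numbers. By Theorem 1(a), the output at $h=N^{-b}$ tends to $\Psi^{-1}(b)<1-\delta$. The output at $h=\infty$ tends to $1$, by monotonicity and the same theorem with arbitrarily small exponents. So $h^{\rm right}\ge N^{-b}$, and therefore $h^{\rm right}=N^{-b_\delta+o(1)}$.

Together with (11) and (12), this proves the formula for $\gamma>0$. For $\gamma=0$, use (11) and $h^{\rm right}\le\ln(1/\delta)$.

These last two bounds also keep $\Delta$ bounded when $\lambda$ stays away from $1$. If $\kappa>\kappa_c$ and $\lambda\to1$, then (12) with $\zeta<b_\delta-1$ does so. Uniform boundedness follows by taking subsequences. ∎

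***Proof of Theorem 2(b,c):*** Fix $b_\delta<b<\gamma<1$. By part (a), couplings with $1-\lambda>N^{-\gamma}$ fall short of $\Delta(1,T)$ by an amount of order $\log N$. We may therefore assume $1-\lambda\le N^{-\gamma}$. Then (1) gives, uniformly in $T$ and $h\ge N^{-b}$,

$$D_\lambda(h,\infty)=\Gamma\bigl(m_1(\infty)-m_1(h)\bigr)+O(N^{-c}).\tag{13}$$

Let $H=N^{-b_\delta+o(1)}$ be the value of $h^{\rm right}$ at $\lambda=1$ and any observation time $T'$. For small $\zeta'>0$, Theorem 1(a) shows that $m_1(N^{\zeta'}H)-m_1(H)$ has a positive limit. For fixed $\zeta>0$, concavity then gives

$$m_1((1+\zeta)H)-m_1(H)\ge c_{\zeta,\zeta'}N^{-\zeta'}.$$

For small enough $\zeta'$ this dominates the error in (13). Since $D_1(H,\infty)=1-2\varepsilon$ at observation time $T'$, no input above $(1+\zeta)H$ is discriminable from $\infty$ at $(\lambda,T)$. Hence

$$h^{\rm right}(\lambda,T)\le(1+o(1))\,h^{\rm right}(1,T').\tag{14}$$

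Taking $T'=T$ and using the monotonicity of $h^{\rm left}$ proves the first claim of (b). The second follows from (14), applied in both directions at $\lambda=1$, and from $c\le Nh^{\rm left}(1,T)\le C$.

For (c), suppose that $2N(1-\lambda)\ge\beta>0$ along a subsequence. Put $\lambda'=1-\beta/(2N)$ and $h_1=h^{\rm left}(1,T)$. Along a further subsequence, $2\mu Nh_1\to\theta\in(0,\infty)$.

The factor $(1-y)^\beta$ strictly lowers the mean of the law in Theorem 1(b), so $m_1(h_1)-m_{\lambda'}(h_1)\ge c$. These means do not depend on $T$. By (4), $D_{\lambda'}(0,h_1)\le1-2\varepsilon-c$. By (2) and (4), $D_{\lambda'}(0,(1+\zeta)h_1)<1-2\varepsilon$ for some fixed $\zeta>0$.

Since $\lambda\le\lambda'$, it follows that $h^{\rm left}(\lambda,T)\ge(1+\zeta)h_1$. With (14), $\Delta(\lambda,T)\le\Delta(1,T)-c$. ∎

***Proof of Theorem 3:*** Now let $B=\mathrm{diag}(K/K_i)\,A/K$. The degree bounds and (S1) below imply $\|(K/K_i)_i-\mathbf1\|\le C\eta\sqrt N$, and hence $\|B-\mathbf{11}^\top/N\|\le C\eta$. The proof of Lemma 1(2) therefore applies, with $v=\mathbf1$ and a probability vector $u$. The graph is strongly connected, because $(A/\rho)^\ell$ is positive. Uniqueness and monotonicity thus hold as before.

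Here $L=0$, so $\mathbb EG\le1-\lambda$. Stationarity of $Y^2$ gives

$$\mathbb EV=\mathbb EY^2-\mathbb E(\lambda Y+G)^2\le2(1-\lambda).$$

The norm bounds give $N^{-1}\sum_i\mathbb E|\pi_i-Y|\to0$ uniformly in $h$. Hence $\mathbb E[Y(1-Y)]=N\mathbb EV+o(1)\to0$. For $t\le T$, we also have

$$\mathbb E|Y(t)-Y(0)|\le2T(1-\lambda)+\sqrt{2T(1-\lambda)}\to0.$$

The active fraction of the whole network is $Y+O(\eta)$. Thus $o^T$ is within $o(1)$ in mean of a $\{0,1\}$-valued variable, and

$$D_\lambda(h,h')\le|m_\lambda(h)-m_\lambda(h')|+o(1)$$

uniformly. Since $1-2\varepsilon>\frac12$, inputs discriminable from $0$ have mean above $\frac12$, while those discriminable from $\infty$ have mean below $\frac12$. So $h^{\rm right}\le h^{\rm left}$. ∎

## Supplementary Information

### Proof of Lemma 1

The degree bounds follow from Chernoff's inequality and $\kappa>1$. Each $N_k$ is Bin$(N,q_k)$. Part 4 follows from the inequalities of Markov and Chebyshev, with a union bound over $k\le CK$.

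For an undirected graph on $n$ vertices with independent edges of probability at most $d/n$, where $d\ge c\ln n$, the adjacency matrix is within $C\sqrt d$ of its mean in operator norm with probability at least $1-1/n$ [12]. Applying this to the bipartite graph defined by $A$ gives

$$A/K=\mathbf{11}^\top/N+X,\qquad\|X\|\le C\eta.\tag{S1}$$

All eigenvalues of $A/K$ then lie within $C\eta$ of $0$ or $1$, and its resolvent is bounded on the circle of radius $\frac12$ about $1$. By the resolvent identity, the spectral projector $\Pi$ for this circle is within $C\eta$ of $\mathbf{11}^\top/N$. It therefore has rank one, and its eigenvalue is $\rho/K=1+O(\eta)$. Part 2 follows with

$$v=\Pi\mathbf1,\qquad u=\Pi^\top\mathbf1/(\mathbf1^\top\Pi\mathbf1),\qquad R=B-\Pi.$$

For part 3 we use the leave-one-out method [13]. Fix $i$ and set the row $X_i$ to zero, which cannot increase $\|X\|$. Whenever the modified matrix satisfies (S1), it has an eigenpair $(\rho',v')$ constructed as above, with $\rho'=1+O(\eta)$. This pair is independent of row $i$ of $A$.

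Put $U'=1+\|v'\|_\infty$ and $\tau=(\ln K)^{-1/2}$. Given the other rows, $\sum_jA_{ij}|v'_j-1|/U'$ is a sum of independent $[0,1]$-valued variables with mean at most $C\eta K$. It exceeds $\tau K$ with probability at most $(C\eta/\tau)^{\tau K}=o(1/N)$. So with high probability, for all $i$,

$$\sum_jA_{ij}|v'_j-1|\le\tau KU',\qquad |X_iv'|\le C+\tau U'.$$

We have $(A/K-\rho')v'=(X_iv')e_i$, where $e_i$ is the $i$th unit vector. The operator $A/K-\rho'$ has a bounded inverse on the range of $1-\Pi$. Hence

$$\|v'-(u^\top v')v\|\le C(1+\tau U'),\qquad u^\top v'=1+O(\eta).$$

With $U=1+\|v\|_\infty$, this first gives $U'\le CU$. By Cauchy–Schwarz, it then gives

$$\sum_jA_{ij}|v_j-1|\le C(\tau K+\sqrt K+\eta K)\,U=o(K)\,U.$$

The eigenvalue equation now yields $|v_i-K_i/\rho|\le o(1)\,U$ for all $i$. Thus $U\le C$ and $v_i=K_i/K+o(1)$. The same argument for $A^\top$ bounds $Nu_i$. ∎

### Proof of Lemma 2

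Suppose first that $r\ell\to0$. Iterate $s(t+1)=Ws(t)+g(t)-z(t)+\xi(t+1)$ over $\ell$ steps. Using $\|R^\ell\|\le N^{-2}$ and $W^kg\le Cp\mathbf1$, we obtain

$$x_j(0)=v_jY(-\ell)+M_j-\Lambda_j+o(1),\tag{S2}$$

with a deterministic error bound uniform in $j$, where

$$M=\sum_{k=0}^{\ell-1}W^{k+1}\xi(-k),\qquad \Lambda=\sum_{k=0}^{\ell-1}W^{k+1}z(-k-1)\ge0.$$

Each row of $B^k$ has norm at most $CN^{-1/2}+(C\eta)^k$. Given the past, the $\xi_j(t)$ are independent, centered and bounded. The squared coefficients of $M_j$ sum to at most $C/K$, and those of $(AM)_i$ to at most $C$. By orthogonality and the Azuma–Hoeffding inequality,

$$\mathbb EM_j^2\le C/K,\qquad \mathbb P\bigl((AM)_i>K^{3/4}\bigr)\le e^{-cK^{3/2}}.\tag{S3}$$

Let $S_i=\sum_jA_{ij}s_j(1)$, so that $x_i(1)=\lambda S_i/\rho$.

*Part (i).* If $r\ge(K\ell)^{-1/2}$, then (7) gives the bound $C/K=o(r)$. Otherwise $r\ell\to0$ and (S2) applies. Fix $a<a'<a''<1$. We discard events whose probability is smaller than every power of $N$. In particular, by Hoeffding's inequality we may assume $|u^\top\xi(t)|\le N^{-1/4}$ for $-\ell<t\le1$.

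Then $Y(1)\le a$ implies $Y(-\ell)\le a'$. Otherwise, consider the last time before $1$ at which $Y>a'$. By (5) and (7), the next step lowers $Y$ by at most $o(1)$, and each later step by at most $C/K+r+N^{-1/4}$. The total decrease is $o(1)$, a contradiction.

By (S2), (S3), Lemma 1(3) and $\pi_j\le x_j+p$, it follows that

$$\sum_jA_{ij}\pi_j(0)\le a''K_i.$$

This event is determined at time $0$. On it, the inequality of arithmetic and geometric means gives $\mathbb E[(1/a'')^{S_i}\mid s(0)]\le(2-a'')^{K_i}$. Saturation requires $S_i>\rho$, and $u_iz_i\le C/N$. Markov's inequality and Lemma 1(4) therefore bound the remaining contribution to $\mathbb E[L;Y\le a]$ by

$$\frac CN\sum_i(a'')^{\rho}(2-a'')^{K_i}\le CK^2(a'')^\rho e^{K(1-a'')}=N^{-\Psi(a'')+o(1)}.$$

Let $a''\downarrow a$.

*Part (ii).* By monotonicity we may take $\lambda=1$. Choose $y<a$ with $\Psi(y)<b$, and put

$$k_0=\lceil(2-y)K\rceil,\qquad n=\lceil\rho\rceil+1,\qquad q'=\mathbb P(\mathrm{Bin}(k_0,y)=n).$$

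Poisson approximation and Stirling's formula give

$$q_{k_0}q'\sim\mathbb P(\mathrm{Poi}(Ky)=n)\;\mathbb P(\mathrm{Poi}(K(1-y))=k_0-n)=N^{-\Psi(y)+o(1)}.$$

For a small fixed $\zeta>0$, the degree $k=k_0+\lceil\zeta K\rceil$ therefore satisfies $q_kq'\ge N^{-b+c}$. Since $b\le1$, Lemma 1(4) shows that the set $\mathcal D$ of neurons with in-degree $k$ has at least $Nq_k/2$ elements.

Call $i\in\mathcal D$ *primed* if at most $\zeta K$ of its presynaptic partners have $\pi_j(0)<y$. A primed neuron has $z_i(1)\ge1/\rho$ with conditional probability at least $q'$. Write $\langle\cdot\rangle$ for the average over $i\in\mathcal D$. By (6),

$$p\ge\mathbb EL\ge\frac{c\,q_kq'}K\,\langle\mathbb P(i\text{ primed})\rangle,$$

so $\langle\mathbb P(i\text{ primed})\rangle\to0$.

If $Y(-\ell)>a$ and $\pi_j(0)<y$, then (S2) forces $|v_j-1|+|M_j|+\Lambda_j\ge(a-y)/2$. By Markov's inequality,

$$\mathbb P\bigl(Y(-\ell)>a,\ i\text{ not primed}\bigr)\le\frac CK\sum_jA_{ij}\bigl(|v_j-1|+\mathbb E|M_j|+\mathbb E\Lambda_j\bigr).$$

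The first two terms contribute $o(1)$, by Lemma 1(3) and (S3). The average of the third over $\mathcal D$ is at most

$$\frac{CN}{|\mathcal D|}\,u^\top B\,\mathbb E\Lambda=\frac{CN}{|\mathcal D|}\,\ell\,\mathbb EL\le\frac{C\ell p}{q_k}\to0.$$

Adding the primed and unprimed cases and averaging over $\mathcal D$ gives $\mathbb P(Y(-\ell)>a)\to0$. ∎
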